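# Linear programming with interval right-hand sides: the approximability of maximum regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs with $m$ interval right-hand sides and a bounded solution set, in the penalty model of Gabrel, Murat and Remli, under the maximum regret criterion. The best case solution always has at most twice the optimal regret, whereas the worst case solution can be arbitrarily far from optimal. Given an upper bound $T>0$ on the optimal regret, we compute in polynomial time a solution of regret at most $(2-\frac1{m+3})T$. Unless P = NP, this factor cannot be lowered to $2-\frac1{m-m^\varepsilon}$ for any fixed $\varepsilon\in(0,1)$, even when $T$ is the optimal regret. The approximation threshold with a given target is therefore $2-(1+o(1))/m$. Without a target, the same lower bound holds and we achieve the ratio $2-\Omega(m^{-3/2})$. These bounds also hold for linear programs with $m$ interval costs. For integer minimum cost flows with interval costs, no ratio below 2 is achievable in polynomial time unless P = NP.

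**Keywords:** linear programming, interval right-hand side, maximum regret, penalty model, approximation algorithm, complexity theory.

## 1 Problem statement

When the right-hand sides of a linear program are only known to lie in intervals, the decision may be taken after the scenario is revealed or before. In the first context one computes the best and the worst optimum [6]. Gabrel, Murat and Remli [9] determined the complexity of both problems. For the second context they introduced a model in which violated equalities are penalized, and solved it under the worst case criterion. They left open the comparison with the maximum regret criterion.

Maximum regret has a longer history when the intervals are on the costs. There, an optimal solution of the midpoint scenario has at most twice the optimal regret, and a basic question is whether a polynomial algorithm can guarantee more.

This paper treats the two questions together. Let $m$ be the number of intervals and $R^*$ the optimal regret. Solution sets are nonempty polytopes given by rational inequalities. Our main result has two halves, both valid for interval right-hand sides and for interval costs.

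- Given a positive target $T\ge R^*$, a solution of regret at most $\left(2-\frac1{m+3}\right)T$ can be found in polynomial time.
- Unless P = NP, no polynomial algorithm guarantees $\left(2-\frac1{m-m^\varepsilon}\right)T$, for any fixed $\varepsilon\in(0,1)$, even if $T=R^*$.

Thus both the constant 2 and the correction $1/m$ are optimal. When no target is supplied we still go below 2, but only by $\Omega(m^{-3/2})$.

Section 2 recalls earlier work and reduces both models to one geometric problem. Section 3 compares the criteria and gives the algorithms. Section 4 proves the lower bounds. Section 5 treats inequality constraints, interval costs and network flows.

## 2 Regret problems with interval data

### 2.1 Interval objective coefficients: known results

Let $Q\subset\mathbb R^n$ be a polytope, and let the cost of $x_i$ range over $[c_i-w_i,c_i+w_i]$. Maximizing over each cost separately shows that the maximum regret of $x\in Q$ is

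$$\max_{z\in Q}\Big\{c(x-z)+\sum_i w_i|x_i-z_i|\Big\}.\tag{1}$$

Inuiguchi and Sakawa [11] gave a method for minimizing (1). Averbakh and Lebedev [3] proved that computing (1), or its minimum value, is strongly NP-hard. The factor 2 of the midpoint solution is due to Kasperski and Zieliński [12] for 0–1 problems, and was extended beyond them by Conde [7].

The recent preprint [16] observes that hardness of evaluating the regret does not by itself give hardness of finding a good solution. It proves inapproximability results for interval costs, including for linear programs. We have seen only excerpts of it, so we claim no priority over it for the leading constant 2 in that model. None of its results is used here. We know of no earlier polynomial algorithm with a guarantee below 2 for all linear programs, and of no earlier result on the term $1/m$.

### 2.2 Interval right-hand sides: the penalty model

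Consider the program

$$(P^b)\begin{cases}\min & cx\\ \text{s.t.} & Ax=b\\ & x\in X\end{cases}$$

where $A$ has $m\ge1$ rows, $b\in[\underline b,\overline b]$, and the polyhedron $X$ collects the sign constraints and all other certain constraints. We assume that

$$\overline X=\{x\in X:\underline b\le Ax\le\overline b\}$$

is nonempty and bounded. As in [9], a penalty $p>0$ is given, and $x\in\overline X$ has the value $f_b(x)=cx+p\|b-Ax\|_1$ in scenario $b$. Its maximum regret is

$$f_{\rm REG}(x)=\max_{\underline b\le b\le\overline b}\Big\{f_b(x)-\min_{z\in\overline X}f_b(z)\Big\}.$$

We write $v(P^b)$ for the optimal value of $(P^b)$. We call the penalty *exact* if every scenario is feasible and $\min_{z\in\overline X}f_b(z)=v(P^b)$ for every $b$.

Both regret problems are cases of the following *centre problem*. Its data are a nonempty polytope $Q$, a cost vector $c$ and a matrix $M$ with $m$ rows:

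$$(C)\qquad R^*=\min_{x\in Q}R(x),\qquad R(x)=\max_{z\in Q}d(x,z),\qquad d(x,z)=c(x-z)+\|M(x-z)\|_1 .$$

We have $R\ge0$. The triangle inequality and the definition of $d$ give, for $x,z\in Q$,

$$R(x)\le d(x,z)+R(z),\qquad d(x,z)=d(z,x)+2c(x-z).\tag{2}$$

**Lemma 1.** *With $Q=\overline X$ and $M=pA$, we have $f_{\rm REG}=R$.*

**Proof.** For every $b$, the triangle inequality gives $f_b(x)-f_b(z)\le d(x,z)$. Equality holds for $b=Az$, which is a scenario. ∎

Since $f_{Az}(x)-cz=d(x,z)$, the same function is obtained if regret is measured against $v(P^b)$ over the feasible scenarios.

**Lemma 2.** *Every instance of $(C)$ can be turned in polynomial time into a penalty model with the same $m$, the same optimal regret and an exact penalty $p=1$. Each solution of this model yields a point of $Q$ with no larger regret.*

**Proof.** Choose $\beta>0$ with $MQ\subseteq[-\beta,\beta]^m$. Use variables $x\in Q$ and $e^+,e^-\in[0,2\beta]^m$, the cost $cx+\sum_i(e_i^++e_i^-)$, and the rows

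$$Mx+e^+-e^-=b\in[-\beta,\beta]^m .$$

Every scenario is feasible. Both $v(P^b)$ and $\min f_b$ equal $\min_{x\in Q}\{cx+\|b-Mx\|_1\}$, so the penalty is exact.

Let $d'$ be the function $d$ of the new model. The triangle inequality gives

$$d'\big((x,e^+,e^-),(z,0,0)\big)\ \ge\ d(x,z)\ \ge\ d'\big((x,0,0),(z,e^+,e^-)\big).$$

By Lemma 1, $f_{\rm REG}(x,e^+,e^-)\ge R(x)=f_{\rm REG}(x,0,0)$. ∎

We may therefore work with $(C)$ for both the algorithms and the lower bounds.

Finally, let $H_t$ consist of the first $t$ columns of the Sylvester–Hadamard matrix of order $q$, where $t\le q<2t$. Its entries are $\pm1$ and its columns are orthogonal, so

$$\|H_ty\|_\infty\ge\|y\|_2,\qquad \|H_ty\|_1\le q\|y\|_2 .\tag{3}$$

## 3 Linear programs with interval right-hand sides: solutions of small regret

### 3.1 Best case and worst case criteria

Let $x_{\rm BES}$ minimize $cx$ over $Q$. In the penalty model this is the best case solution of [9]. Let $x_{\rm WOR}$ minimize $\max_b f_b(x)$ over $\overline X$.

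**Theorem 1.** *We always have $R(x_{\rm BES})\le2R^*$. The ratio $R(x_{\rm WOR})/R^*$ is unbounded, even for $m=1$ and an exact penalty.*

**Proof.** Let $z$ be optimal for $(C)$. Since $c(x_{\rm BES}-z)\le0$, (2) gives $d(x_{\rm BES},z)\le d(z,x_{\rm BES})\le R^*$, and then $R(x_{\rm BES})\le2R^*$. This is the midpoint argument of [7, 12], written for $(C)$.

Now take $\min\{x:x=b\}$ with $b\in[-1,1]$ and $p>1$. The worst case value is $x+p(1+|x|)$, so $x_{\rm WOR}=0$. We have $R(0)=p+1$ and $R(-1)=2(p-1)$. Their ratio tends to infinity as $p\to1$. ∎

In this example $0$ is also the optimal solution of the midpoint scenario. For interval right-hand sides, it is the optimistic solution that inherits the guarantee of the midpoint rule.

### 3.2 Going below 2 with a given target

The first step in the proof above improves if $z$ has a competitor lying beyond the chosen solution. We cannot compute $z$, so we construct a solution with this property for every sufficiently cheap $z$ at once. The cheaper $z$ is, the further away the competitor must be.

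We use the barycentric spanners of Awerbuch and Kleinberg [4], and include a proof in the form that we need.

**Lemma 3.** *Let $S\subset\mathbb R^D$ be given as a finite union of rational affine images of rational polytopes, and let $K\ge1$ be an integer. In time polynomial in $K$ and the input size, one can find at most $D$ points $u_i\in S$ such that every $u\in S$ equals $\sum_i a_iu_i$ with all $|a_i|\le1+1/K$.*

**Proof.** Call the image of a vertex of one of the polytopes a *corner*. Corners have polynomial encoding length. Linear programming finds a corner that maximizes the absolute value of any linear form over $S$.

First build a basis of corners for the span of $S$. At each step, test a basis of the forms vanishing on the corners already chosen, and add a corner on which one of them is nonzero.

The coordinates $a_i(u)$ in the current basis are linear forms on this span. While some corner $u$ has $|a_i(u)|>1+1/K$, replace $u_i$ by $u$. This multiplies the Gram determinant by $a_i(u)^2$. That determinant is always a positive rational of polynomial encoding length, so the number of replacements is polynomial. ∎

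Put $\Phi(x)=(1,cx,Mx)\in\mathbb R^{m+2}$. For $c=0$, the next lemma is close to the classical fact that a convex body has a point about which its asymmetry is at most the dimension [10]. The dependence on the cost is what makes it useful for regret.

**Lemma 4.** *Given a rational $T>0$, one can compute in polynomial time a point $x\in Q$ with the following property. For every $z\in Q$ there are $z'\in Q$ and $\omega\in[0,1)$ such that*

$$\Phi(x)=\omega\Phi(z)+(1-\omega)\Phi(z'),\qquad \omega\ge\frac1{m+3}+\frac{2c(x-z)}T .\tag{4}$$

**Proof.** Put

$$K=3(m+2)(m+3),\qquad \delta=1/K,\qquad g(z)=2c(z-x_{\rm BES})/T .$$

The function $g$ is affine and nonnegative on $Q$. Let $\Gamma=\{t\Phi(z):t\ge0,\ z\in Q\}$, which is a convex cone.

*Construction.* For $l=0,\dots,K$, let

$$S_l=\{a\delta\,\Phi(z):\ a\in\{1,\dots,l\},\ z\in Q,\ g(z)\le(l-a)\delta\}.$$

Then $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_K$. Lemma 3 gives at most $m+2$ points $w_{li}\Phi(z_{li})$ of $S_l$, and none for $l=0$. They satisfy $w_{li}>0$ and

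$$g(z_{li})\le l\delta-w_{li}.\tag{5}$$

Define $V_l=(1+\delta)\sum_i w_{li}\Phi(z_{li})$, and let $\mu_l=(1+\delta)\sum_iw_{li}$ be its first coordinate. The coefficients in Lemma 3 are at most $1+\delta$, so

$$V_l-u\in\Gamma\qquad\text{for all }u\in S_l .\tag{6}$$

We have $\mu_0=0$. Since $\Phi(x_{\rm BES})\in S_K$, (6) gives $\mu_K\ge1$. Let $l$ be the least index with $\mu_l\ge1$. Choose $\beta_{l-1},\beta_l\ge0$ with sum 1 and with $\beta_{l-1}\mu_{l-1}+\beta_l\mu_l=1$. Output

$$x=(1+\delta)\sum_{s\in\{l-1,l\}}\beta_s\sum_iw_{si}z_{si}.$$

This is a convex combination of points of $Q$, and $\Phi(x)=\beta_{l-1}V_{l-1}+\beta_lV_l$.

*The cost of $x$.* By (5) and the Cauchy–Schwarz inequality,

$$g(x)\le l\delta-(1+\delta)\sum_s\beta_s\sum_iw_{si}^2\le l\delta-\frac{\sum_s\beta_s\mu_s^2}{(1+\delta)(m+2)} .$$

Since $\sum_s\beta_s\mu_s^2\ge(\sum_s\beta_s\mu_s)^2=1$, it follows that

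$$g(x)\le l\delta-\frac1{m+2}+\delta .\tag{7}$$

*The decomposition.* Given $z\in Q$, put

$$a=\max\{0,\lfloor l-1-g(z)/\delta\rfloor\},\qquad\omega=a\delta<1 .$$

We claim that $\Phi(x)-\omega\Phi(z)\in\Gamma$. This is clear if $a=0$. If $a\ge1$, then $\omega\Phi(z)$ lies in both $S_{l-1}$ and $S_l$, and the claim follows from (6). The first coordinate of this vector is $1-\omega$, so it equals $(1-\omega)\Phi(z')$ for some $z'\in Q$. Finally, by (7),

$$\omega\ge(l-2)\delta-g(z)\ge g(x)-g(z)+\frac1{m+2}-3\delta=\frac{2c(x-z)}T+\frac1{m+3}.\qquad∎$$

**Theorem 2.** *Given a rational $T>0$, one can compute in polynomial time a solution $x$ with*

$$R(x)\le R^*+\max\{R^*,T\}-\frac T{m+3}.$$

*In particular, $R(x)\le\left(2-\frac1{m+3}\right)T$ whenever $T\ge R^*$.*

**Proof.** Take $x$ from Lemma 4 and apply (4) to an optimal $z$. The equality in (4) gives $\Phi(z)-\Phi(x)=(1-\omega)(\Phi(z)-\Phi(z'))$. Hence

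$$d(z,x)=(1-\omega)\,d(z,z')\le(1-\omega)R^* .$$

The inequality in (4) and the identity in (2) then give

$$d(x,z)\le(1-\omega)R^*+\omega T-\frac T{m+3}.$$

We conclude with $R(x)\le d(x,z)+R^*$. ∎

**Remark 1.** If $c=0$, the output does not depend on $T$. The ratio $2-\frac1{m+3}$ is then achieved without a target.

### 3.3 Going below 2 without a target

**Theorem 3.** *Without any information on $R^*$, one can compute in polynomial time a solution $x$ with*

$$R(x)\le\Big(2-\frac1{6\sqrt m\,(m+3)}\Big)R^* .$$

**Proof.** Write $\gamma(z)=c(z-x_{\rm BES})\ge0$. With fewer than $4m$ linear programs, compute

$$T=\tfrac12\max_{z\in Q}\big\{\|H_mM(z-x_{\rm BES})\|_\infty-\gamma(z)\big\}.$$

The expression in braces is at most $d(x_{\rm BES},z)$, so $0\le T\le R^*$ by Theorem 1. By (3),

$$\|M(z-x_{\rm BES})\|_1\le\sqrt m\,\big(2T+\gamma(z)\big)\qquad\text{for all }z\in Q.\tag{8}$$

If $T=0$, output $x=x_{\rm BES}$. Otherwise output the point of Lemma 4. In both cases $\gamma(x)\le T/2$; in the second this follows from (4) with $z=x_{\rm BES}$.

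Let $z$ now be optimal, and put $\Delta=2R^*-R(x)$. Theorems 1 and 2 give $T\le(m+3)\Delta$. By (2), $\Delta\ge R^*-d(x,z)$. We bound $d(x,z)$ in two ways.

First, (2) gives $d(x,z)\le R^*+T-2\gamma(z)$. Therefore

$$\gamma(z)\le\frac{\Delta+T}2\le\frac{m+4}2\,\Delta .$$

Second, (8) applied to $x$ and to $z$ gives $d(x,z)\le\sqrt m\,(5T+\gamma(z))$. Therefore

$$R^*\le\Delta+\sqrt m\Big(5(m+3)+\frac{m+4}2\Big)\Delta\le6\sqrt m\,(m+3)\,\Delta .\qquad∎$$

## 4 Linear programs with interval right-hand sides: limits of approximation

### 4.1 Selecting a satisfiable formula

An approximation algorithm returns a solution whose regret we cannot evaluate. A reduction must therefore read information from the solution itself.

Let $F$ be a formula in conjunctive normal form with variables $t_1,\dots,t_N$, where $N\ge2$ and no clause contains a variable twice. A *restriction* of $F$ is obtained by adding unit clauses that fix $t_1,\dots,t_i$ for some $i$. The following pruning argument is standard in the theory of selective and membership comparable sets [13, 15].

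**Lemma 5.** *Let $k=k(F)\ge2$ be polynomially bounded and computable in polynomial time. Suppose that a polynomial procedure, given $F$ and $k$ restrictions of it, always names one that is not the only satisfiable formula among them. Then P = NP.*

**Proof.** Maintain a list of fewer than $k$ restrictions that has a satisfiable member if and only if $F$ is satisfiable. Start with $F$. At step $i$, replace each member by its two restrictions on $t_i$. While the list has at least $k$ members, apply the procedure to $k$ of them and delete the one named. A satisfiable member is deleted only if another remains. After $N$ steps all variables are fixed, and the members can be checked directly. ∎

Consider an instance of $(C)$ in which $Mx=(\lambda(x),y(x))$, where $\lambda(x)\in\mathbb R^k$ is nonnegative with sum 1. Put

$$G(x)=\|y(x)\|_1-cx,$$

and let $\mathbf e_j$ be the $j$-th unit vector. We call the instance a *selector with error $\eta\ge0$* for $F_1,\dots,F_k$ if the following hold whenever $F_j$ is the only satisfiable formula:

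- (a) $G(x)\le2\lambda_j(x)+2\eta$ for all $x\in Q$;
- (b) some $x^0\in Q$ has $\lambda(x^0)=\mathbf e_j$, $y(x^0)=0$ and $cx^0=0$;
- (c) some $x^1\in Q$ has $\lambda(x^1)=\mathbf e_j$ and $G(x^1)=2$.

**Lemma 6.** *In a selector for which $F_j$ is the only satisfiable formula,*

$$R^*\le R(x^0)\le2+2\eta,\qquad R(x)\ge4-4\lambda_j(x)-2\eta\quad\text{for all }x\in Q.$$

**Proof.** We have $\|\lambda-\mathbf e_j\|_1=2(1-\lambda_j)$. Consequently

$$d(x^0,z)=2(1-\lambda_j(z))+G(z),\qquad d(x,x^1)\ge2(1-\lambda_j(x))+G(x^1)-G(x).$$

Apply (a) and (c). ∎

All our reductions end in the same way. We build a selector in polynomial time and show that the assumed algorithm returns $x$ with

$$\lambda_j(x)>1/k\quad\text{whenever $F_j$ is the only satisfiable formula.}\tag{9}$$

We then name an index minimizing $\lambda_i(x)$. If the algorithm does not return a feasible point within its time bound, there is no unique satisfiable formula, and we name any index. By Lemma 5, (9) implies P = NP.

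### 4.2 Exact penalties

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial algorithm guarantees, for all sufficiently large $m$, a solution with*

$$R(x)\le\Big(2-\frac1{m-m^\varepsilon}\Big)R^* .$$

*This holds even if $R^*$ is given to the algorithm, every scenario is feasible and the penalty is exact.*

**Proof.** By Lemma 2 it suffices to treat $(C)$.

*Construction.* Let $F_1,\dots,F_k$ be restrictions of $F$. The polytope $Q$ has nonnegative variables $\lambda_1,\dots,\lambda_k$ with sum 1. For each $r\in\{1,\dots,k\}$ and each sign $\sigma$, it has a *block* of nonnegative variables $h_{r\sigma}$ and $u_{r\sigma}(\ell)$, where $\ell$ runs over the $2N$ literals. The constraints are

$$\begin{cases}
h_{r,+}+h_{r,-}\le\lambda_r\\
u_{r\sigma}(t_i)+u_{r\sigma}(\neg t_i)=h_{r\sigma} & i=1,\dots,N\\
\sum_{\ell\in B}u_{r\sigma}(\ell)\ge h_{r\sigma} & \text{for each clause $B$ of $F_r$.}
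\end{cases}$$

Set

$$cx=(N-2)\sum_{r,\sigma}h_{r\sigma},\qquad y_i(x)=\sum_{r,\sigma}\sigma\,\big(u_{r\sigma}(t_i)-u_{r\sigma}(\neg t_i)\big).$$

All blocks share the $N$ rows $y_i$, so $m=k+N$.

*This is a selector with error 0.* For a single block, dropping the subscripts,

$$\sum_i|u(t_i)-u(\neg t_i)|-(N-2)h=2h-2\sum_i\min\{u(t_i),u(\neg t_i)\}.\tag{10}$$

This is at most $2h$. Suppose that the formula of the block is unsatisfiable. Make $t_i$ true exactly when $u(t_i)\ge u(\neg t_i)$. Some clause is then false, and each of its literals attains the corresponding minimum in (10). The constraint of this clause shows that the minima sum to at least $h$, so (10) is at most 0.

By the triangle inequality, $G(x)$ is at most the sum of (10) over all blocks. This proves (a). For (b), take $\lambda=\mathbf e_j$ and set all blocks to zero.

For (c), let $s\in\{-1,1\}^N$ encode a satisfying assignment of $F_j$. For either sign $\sigma$, take $\lambda=\mathbf e_j$ and $h_{j\sigma}=1$, let $u_{j\sigma}$ be the truth values of the literals, and set the other blocks to zero. This gives two points $x^+$ and $x^-$ of cost $N-2$, with $y(x^\pm)=\pm s$ and $G(x^\pm)=2$.

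*The gap.* Suppose that $F_j$ is the only satisfiable formula. Using both points improves on Lemma 6. Since $cx\ge0$ and $\|y-s\|_1+\|y+s\|_1\ge2N$, every $x\in Q$ satisfies

$$R(x)\ge\tfrac12\big(d(x,x^+)+d(x,x^-)\big)\ge-(N-2)+2(1-\lambda_j(x))+N=4-2\lambda_j(x).$$

Together with Lemma 6, this gives $R^*=2$. We therefore always pass the value 2 to the algorithm. Any solution with $R(x)<(2-1/k)R^*$ has $\lambda_j(x)>1/k$.

Choose $k=N^a$ for a fixed integer $a>1/\varepsilon$, after adding unused variables so that $N$ is large enough. Then $m^\varepsilon>N$, so $0<m-m^\varepsilon<k$. The assumed ratio is below $2-1/k$, and (9) follows. ∎

Theorems 2 and 4 together show that, if P ≠ NP, the best factor achievable with a given target is $2-(1+o(1))/m$.

### 4.3 Arbitrarily high penalties

The preceding reduction balances the costs against the penalty. The constant 2 remains optimal however high the penalty is, provided that infeasible scenarios are allowed.

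We use the following consequence of the PCP theorem [2] and the parallel repetition theorem [14]. For every fixed $\eta>0$, a polynomial algorithm maps a formula to a bipartite graph $(U,V,E)$, label sets $\Sigma_U,\Sigma_V$ of constant size, and maps $\pi_e:\Sigma_V\to\Sigma_U$ for $e\in E$. A labelling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $v$ to that of $u$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $\eta^2$ of them.

Proof systems of this kind were used for norm maximization over polytopes by Brieden [5].

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial algorithm achieves the ratio $2-\varepsilon$ for penalty models with $c=0$ in which some scenarios may be infeasible. This holds for every $p>0$.*

**Proof.** For $c=0$ all regrets are proportional to $p$, so take $p=1$. An instance of $(C)$ is then a penalty model with $X=Q$, $A=M$ and any box containing $MQ$.

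Put $\eta=\varepsilon/5$ and $k=\lceil1/\eta\rceil$. Take nonnegative variables $\lambda_1,\dots,\lambda_k$ with sum 1. For each $F_r$, build the graph above and a separate block of variables. The block consists of $h\in[0,\lambda_r]$ and nonnegative vectors $\nu_u\in\mathbb R^{\Sigma_U}$, $\nu_v\in\mathbb R^{\Sigma_V}$, each with sum $h$, subject to

$$\nu_u(a)=\sum_{a':\,\pi_e(a')=a}\nu_v(a')\qquad\text{for all }e=(u,v)\in E,\ a\in\Sigma_U .$$

Let $H=H_{|\Sigma_U|}$, with $q$ rows, and let $\rho_u=\deg(u)/|E|$. The block contributes to $y$ its own rows $\frac{2\rho_u}qH\nu_u$, for $u\in U$. By (3), their total $\ell_1$ norm is at most

$$2\sum_u\rho_u\|\nu_u\|_2\le2h .$$

It equals 2 when $h=1$ and the vectors encode a labelling that satisfies all edges.

Suppose that $F_r$ is unsatisfiable and $h>0$. Draw the labels independently from the distributions $\nu/h$. An edge $(u,v)$ is satisfied with probability $\|\nu_u\|_2^2/h^2$, so $\sum_u\rho_u\|\nu_u\|_2^2\le\eta^2h^2$. By the Cauchy–Schwarz inequality, the block contributes at most $2\eta h$.

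Since every block may also be set to zero, we have a selector with error $\eta$. If $F_j$ is the only satisfiable formula and $\lambda_j(x)\le1/k$, Lemma 6 gives

$$R(x)\ge4-6\eta>(2-5\eta)(2+2\eta)\ge(2-\varepsilon)R^* .$$

Hence (9) holds. ∎

**Remark 2.** The two theorems cannot be merged into one for programs that are feasible in all scenarios and have arbitrarily high penalties. Suppose that all scenarios are feasible and that $|v(P^b)-v(P^{b'})|\le\Lambda\|b-b'\|_1$ with $\Lambda<p$. Let $W=\frac12\|\overline b-\underline b\|_1$. An optimal solution of the midpoint scenario has regret at most $(p+\Lambda)W$. Every $x$ has regret at least $(p-\Lambda)W$ in the scenario farthest from $Ax$. The resulting ratio $(p+\Lambda)/(p-\Lambda)$ tends to 1 as $p$ grows.

## 5 Inequality constraints and interval costs

### 5.1 Transfer of the bounds

For constraints $Ax\ge b$, only shortage is penalized:

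$$f_b(x)=cx+p\sum_i\big(b_i-(Ax)_i\big)^+ .$$

Solutions range over $\{x\in X:Ax\ge\underline b\}$, assumed nonempty and bounded. In [9], inequalities are easier than equalities for the worst optimum. For regret this distinction disappears.

**Theorem 6.** *The guarantees of Theorems 2 and 3, and the lower bound of Theorem 4 with $R^*$ given, also hold for*

1. *the penalty model with $m$ interval inequality constraints;*
2. *linear programs over a polytope with $m$ interval costs.*

**Proof.** We show that each model is equivalent to $(C)$ with the same $m$.

1. Put $\hat y(x)=\min\{Ax,\overline b\}$, coordinatewise. Maximizing over each $b_i$ separately gives

$$\max_b\{f_b(x)-f_b(z)\}=c(x-z)+p\sum_i\big(\hat y_i(z)-\hat y_i(x)\big)^+ .\tag{11}$$

Take $Q=\{(x,y):x\in X,\ \underline b\le y\le\overline b,\ y\le Ax\}$, with cost $cx-\frac p2\sum_iy_i$ and $M(x,y)=\frac p2y$. Then

$$d\big((x,y),(z,y')\big)=c(x-z)+p\sum_i(y_i'-y_i)^+ .$$

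So $R(x,y)$ is at least the maximum regret of $x$, with equality for $y=\hat y(x)$.

Conversely, given $(Q,c,M)$, take $X=Q$, $A=M$, $p=2$, the cost $cx+\sum_i(Mx)_i$, and a box containing $MQ$. Then (11) equals $d(x,z)$.

2. By (1), the interval cost problem is an instance of $(C)$ with one row for each $w_i>0$. Conversely, given $(Q,c,M)$, keep the certain costs $c$ and add variables $y=Mx$ with costs in $[-1,1]$. ∎

**Remark 3.** The proof of Theorem 2 works with any seminorm in place of $\|\cdot\|_1$, and the algorithm never evaluates it. Theorem 2 therefore holds for every centrally symmetric compact set of costs of dimension $m$, given rational descriptions of its centre and affine hull.

### 5.2 Network flows

The constant 2 is already optimal for minimum cost flows. Here $m$ counts the arcs whose cost is uncertain. The reduction uses paths with forbidden pairs [8], and is related to the hardness of finding negative cycles in mixed graphs [1].

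**Theorem 7.** *Consider minimum cost flow problems with interval costs, integer supplies and finite integer capacities. Unless P = NP:*

1. *for real flows, no polynomial algorithm achieves the ratio $2-m^{\varepsilon-1}$, for any fixed $\varepsilon\in(0,1)$;*
2. *for integer flows, no polynomial algorithm achieves any ratio below 2, even one depending on the size of the instance.*

**Proof.** *Paths with forbidden pairs.* For each restriction $F_r$, build an acyclic graph $D_r$ by placing the following pieces in series.

- For each variable, take two parallel paths, one per truth value. Each has one plain arc, and one arc for every literal occurrence that this value makes false.
- For each clause, take one parallel arc per literal occurrence.

Each occurrence thus defines a pair of arcs. The formula is satisfiable exactly when some path through $D_r$ uses at most one arc of each pair.

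*The network.* Replace each pair $(v_1,v_2),(v_3,v_4)$ by two new nodes $a,a'$ and five arcs. The arcs

$$(v_1,a),\quad(a',v_2),\quad(v_3,a'),\quad(a,v_4)$$

have cost 1 and carry flows $\alpha_1,\alpha_2,\alpha_3,\alpha_4$. The middle arc $(a,a')$ has cost in $[-2,2]$ and carries a flow $f\in[-1,1]$. Conservation gives $f=\alpha_1-\alpha_4=\alpha_2-\alpha_3$.

One unit is sent from a source $s$ to a sink $t$. For each $r$, add

- an arc $(s,s_r)$ with cost in $[-1,1]$ and flow $\lambda_r$;
- an arc $(s_r,t)$;
- an arc from $s_r$ to the first node of $D_r$, with cost $-2$ and flow $h_r$;
- an arc from the last node of $D_r$ to $t$.

Unspecified costs are 0, and all flows except those on middle arcs lie in $[0,1]$. Adding 1 to each middle flow and adjusting the supplies makes all flows nonnegative without changing any regret. We keep the unshifted notation.

*This is a selector with error 0.* By (1), $y$ is the vector of the numbers $2f$. Using $2|f|=|\alpha_1-\alpha_4|+|\alpha_2-\alpha_3|$, we get

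$$G=2\sum_rh_r-2\sum_{\text{pairs}}\big(\min\{\alpha_1,\alpha_4\}+\min\{\alpha_2,\alpha_3\}\big).$$

Suppose that an integer flow has $G>0$. Then $h_r=\lambda_r=1$ for some $r$, all the minima vanish, and $G=2$. For each pair it follows that $\alpha_1=\alpha_2=\max\{f,0\}$ and $\alpha_3=\alpha_4=\max\{-f,0\}$. The flow therefore defines a path through the original graph $D_r$ using at most one arc of each pair, so $F_r$ is satisfiable.

If $F_j$ is the only satisfiable formula, this proves $G\le2\lambda_j$ for all integer flows. The function $G-2\lambda_j$ is convex and the flow polytope has integer vertices, so (a) holds. The path $s,s_j,t$ gives (b), and a satisfying assignment gives (c). By Lemma 6, $R(x^0)\le2$ and $R(x)\ge4-4\lambda_j(x)$.

*Real flows.* Any ratio below $2-2/k$ now implies (9). If $F$ has $L$ literal occurrences, then $m\le k(L+N+1)$. Choose a polynomially bounded $k$ with $k^\varepsilon>2(L+N+1)$. Then $m^{\varepsilon-1}>2/k$, as required.

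*Integer flows.* Take $k=2$. The flow $x^0$ is integer, so an algorithm with ratio below 2 returns an integer flow with $R(x)<4$. This forces $\lambda_j(x)=1$, and (9) holds. ∎

An integer optimal flow of the midpoint scenario achieves the ratio 2, by the proof of Theorem 1 with $z$ an optimal integer flow. The second statement is therefore exact.

## 6 Conclusion

The following table summarizes the results. The last column assumes P ≠ NP and a fixed $\varepsilon\in(0,1)$.

| Problem | Achieved in polynomial time | Not achievable |
|---|---|---|
| Interval right-hand sides or costs, relative to a given target $T\ge R^*$ | $2-\frac1{m+3}$ | $2-\frac1{m-m^\varepsilon}$ |
| The same, without a target | $2-\frac1{6\sqrt m(m+3)}$ | $2-\frac1{m-m^\varepsilon}$ |
| Interval equalities with $c=0$, any penalty, infeasible scenarios allowed | $2-\frac1{m+3}$ | $2-\varepsilon$ |
| Real flows with interval costs | $2-\frac1{6\sqrt m(m+3)}$ | $2-m^{\varepsilon-1}$ |
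| Integer flows with interval costs | $2$ | any ratio below $2$ |

For the comparison proposed in [9], the worst case solution carries no general guarantee on regret. The best case solution, obtained from one linear program, has a guarantee that no polynomial algorithm improves by more than $(1+o(1))/m$, unless P = NP.

Two questions remain open. Without a target, the achievable gain below 2 lies between the orders $m^{-3/2}$ and $m^{-1}$, and we have not determined it. We also do not know the best ratio in the situation of Remark 2, where all scenarios are feasible and the penalty exceeds the marginal costs by a fixed factor.
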